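\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\V}{\mathcal V}
\newcommand{\Vwa}{\mathcal V^{\mathrm{wa}}}
\newcommand{\Vwm}{\mathcal V^{\mathrm{wm}}}
\DeclareMathOperator{\Med}{Med}

\title{Convergence and Consensus in Mixed Weighted-Average and Weighted-Median Opinion Dynamics with Inertia:\\ A Short Self-Contained Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A group may contain both people who average the opinions they hear and people who follow the median. Cheng and Mei studied such groups on a fixed finite network, with synchronous updates and individual inertia coefficients in $(0,1)$. They showed that opinions always converge to a Lyapunov-stable equilibrium, and that consensus is reached from all initial conditions exactly when no two type-dependent cohesive sets are disjoint. Their proof imports an asymptotic regularity theorem for Krasnosel'skii--Mann iterations. We prove both results in full, using nothing deeper than compactness in $\R^n$. One threshold rule supplies the properties of the median. Convergence follows from one extremal choice: among the limit points at which the largest step is taken, pick the one farthest back in the direction of that step. Its predecessor takes the same step from farther back still, unless the step is zero. A small modification allows some inertia coefficients to vanish, provided that each directed cycle other than a self-loop contains an individual with positive inertia.
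\end{abstract}

\section{Introduction}

\subsection{Background and motivation}
The long-run behavior of a group depends on the rule by which its members combine what they hear. Weighted-average (WA) updating~\cite{degroot} leads to agreement under mild conditions on the network, while weighted-median (WM) updating~\cite{mei2022} lets a close-knit subgroup hold out against the rest.

Cheng and Mei~\cite{chengmei} determined what happens when both rules are present on an arbitrary fixed network and each individual has an inertia coefficient in $(0,1)$. Every solution of the synchronous dynamics converges~\cite[Theorem~10]{chengmei}, and the limit is always a consensus if and only if any two type-dependent cohesive sets meet~\cite[Theorem~12]{chengmei}. The difficult point is to rule out persistent oscillation. For this they rewrite the system as an averaged iteration of an auxiliary map and apply a theorem on inexact iterations in Banach spaces~\cite{bravo}. We give a direct argument that takes a few lines.

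\subsection{Literature review}

\paragraph{Weighted-median models}
Mei et al.~\cite{mei2022,mei2024} introduced WM dynamics and analyzed its asynchronous version through cohesive sets. Han et al.~\cite{han} proved that the weighted-median map is nonexpansive and that cohesive sets confine their members' opinions in continuous time. The description of a median by level sets is the threshold decomposition used in signal processing~\cite{fitch}. Type-dependent cohesion, and the way the consensus criterion is deduced from convergence, are due to~\cite{chengmei}; we keep both.

\paragraph{Averaged nonexpansive maps}
Convergence of bounded averaged iterations of a nonexpansive map in a finite-dimensional normed space follows from Ishikawa's theorem~\cite{ishikawa}. See~\cite{hester} for another proof, \cite{bravo} for rates, and~\cite{tseng} for asynchronous iterations in the maximum norm. We borrow from Ishikawa the idea that steps which do not decay must line up and carry the orbit too far. His proof makes this precise by estimating errors over arbitrarily long stretches of the orbit.

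\paragraph{Order-preserving maps}
After an exponential change of variables, the convergence statement also falls under the theory of type~K order-preserving maps, developed by Jiang~\cite{jiang}, applied to consensus by Deplano et al.~\cite{deplano}, and extended to general cones by Lins~\cite{lins}. The proof of~\cite[Theorem~3.2]{lins} is the shortest earlier argument we know, and the closest to ours. It invokes the theorem that a nonexpansive map is an invertible isometry on a compact limit set. It then takes two limit points at maximal distance, shows that a supporting functional is constant along their backward orbits, and concludes by a recurrence argument. Like that proof, ours passes an extremal equality backward in time.

\subsection{Statement of contributions}
Theorems~\ref{thm:convergence} and~\ref{thm:consensus} below are those of Cheng and Mei, with unchanged hypotheses. Our contribution is their proof.

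First, we maximize the \emph{step} over the limit set, in place of the distance between two of its points, and break ties by position. It is then enough to inspect one predecessor of one point. No isometry theorem, recurrence argument, multistep estimate, or auxiliary map is needed.

Second, we treat the median, including its tie-breaking convention, by a single threshold rule. Nonexpansiveness and both required facts about cohesive sets follow from it at once.

Third, we extend the two theorems to inertia coefficients in $[0,1)$ when each directed cycle other than a self-loop contains an individual with positive inertia.

\paragraph{Organization}
Section~\ref{sec:model} recalls the model. Section~\ref{sec:theory} contains the proofs, none of which relies on a cited result. Section~\ref{sec:conclusion} concludes.

\section{Notation and model setup}\label{sec:model}

\subsection{Network and individual responses}
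Let $\V=\{1,\dots,n\}$, and let $A=(a_{ij})$ be a nonnegative $n\times n$ matrix whose rows sum to one. The network has an edge from $i$ to $j$ when $a_{ij}>0$. For $S\subseteq\V$, $x\in\R^n$, and $t\in\R$, put
\[
a_i(S)=\sum_{j\in S}a_{ij},\qquad U_t(x)=\{j\in\V:x_j\ge t\},\qquad \|x\|=\max_{j\in\V}|x_j|.
\]
The cost $z\mapsto\sum_j a_{ij}|z-x_j|$ is convex, piecewise linear, and coercive, so its minimizers form a compact interval $[\ell_i(x),u_i(x)]$. The point of this interval nearest to $x_i$ is
\begin{equation}\label{eq:median}
\Med_i(x)=\max\{\ell_i(x),\min\{x_i,u_i(x)\}\}.
\end{equation}
Split $\V$ into two disjoint, possibly empty, sets $\Vwa$ and $\Vwm$ of WA and WM individuals. The response map $f:\R^n\to\R^n$ is
\[
f_i(x)=\sum_j a_{ij}x_j\quad(i\in\Vwa),\qquad f_i(x)=\Med_i(x)\quad(i\in\Vwm).
\]
Both rules commute with reflection of the opinion axis: $f(-x)=-f(x)$. We refer to this as \emph{symmetry}.

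\subsection{Dynamics and problem statement}
Given inertia coefficients $\gamma_i\in(0,1)$ and $x(0)\in\R^n$, opinions evolve by
\begin{equation}\label{eq:system}
x(k+1)=F(x(k)),\qquad F_i(x)=\gamma_ix_i+(1-\gamma_i)f_i(x).
\end{equation}
The maps $f$ and $F$ are called $F_{\mathbf 0}$ and $F_\gamma$ in~\cite{chengmei}. An \emph{equilibrium} is a fixed point of $F$, or equivalently, since $\gamma_i<1$, of $f$. A vector with equal components is a \emph{consensus vector}, and any equilibrium not of this form is a \emph{dissensus equilibrium}.

\paragraph{Problem statement}
We must show that every solution of~\eqref{eq:system} has a stable equilibrium as its limit, and decide when all these limits are consensus vectors.

\section{Theoretical analysis}\label{sec:theory}

\subsection{Threshold rule and nonexpansiveness}

\begin{lemma}[Threshold rule]\label{lem:threshold}
Let $i\in\V$, $x\in\R^n$, $t\in\R$, and $U=U_t(x)$. Then $\Med_i(x)\ge t$ if and only if
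\begin{equation}\label{eq:threshold}
a_i(U)>\tfrac12\qquad\text{or}\qquad\bigl(a_i(U)\ge\tfrac12\ \text{ and }\ i\in U\bigr).
\end{equation}
\end{lemma}
\begin{proof}
The slope of the cost just to the left of $t$ is $1-2a_i(U)$. It is negative exactly when $\ell_i(x)\ge t$, and nonpositive exactly when $u_i(x)\ge t$. By~\eqref{eq:median}, $\Med_i(x)\ge t$ means that $\ell_i(x)\ge t$, or that both $u_i(x)\ge t$ and $x_i\ge t$.
\end{proof}

\begin{lemma}[Nonexpansiveness]\label{lem:nonexpansive}
For all $x,y\in\R^n$, we have $\|f(x)-f(y)\|\le\|x-y\|$, and hence $\|F(x)-F(y)\|\le\|x-y\|$.
\end{lemma}
\begin{proof}
Let $r=\|x-y\|$. A weighted average changes by at most $r$. For a median, take $t=\Med_i(x)$. Then $U_t(x)$ satisfies~\eqref{eq:threshold}, and so does the larger set $U_{t-r}(y)$. Thus $\Med_i(y)\ge\Med_i(x)-r$. Exchanging $x$ and $y$ finishes the proof.
\end{proof}

\subsection{Cohesive sets and equilibria}

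\begin{definition}[Type-dependent cohesion~\cite{chengmei}]
A nonempty set $S\subseteq\V$ is \emph{type-dependent cohesive}, or \emph{cohesive} for short, if $a_i(S)=1$ for all $i\in S\cap\Vwa$ and $a_i(S)\ge\frac12$ for all $i\in S\cap\Vwm$.
\end{definition}

\begin{lemma}[Cohesive sets]\label{lem:cohesive}
Let $x\in\R^n$.
\begin{enumerate}
\item[(a)] If $S$ is cohesive and $x_i\in[p,q]$ for all $i\in S$, then $F_i(x)\in[p,q]$ for all $i\in S$.
\item[(b)] If $x$ is an equilibrium, then the sets $\arg\max_i x_i$ and $\arg\min_i x_i$ are cohesive.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $i\in S$. Since $S\subseteq U_p(x)$, we have $f_i(x)\ge p$: a WA member averages only over $S$, and a WM member satisfies~\eqref{eq:threshold}. Hence $F_i(x)\ge p$. Symmetry gives $F_i(x)\le q$.

(b) Let $t=\max_jx_j$ and $i\in U=U_t(x)$, so that $f_i(x)=t$. If $i\in\Vwa$, then $a_i(U)=1$, because any weight outside $U$ would pull the average below $t$. If $i\in\Vwm$, then $a_i(U)\ge\frac12$ by Lemma~\ref{lem:threshold}. Symmetry handles the minimum.
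\end{proof}

\begin{remark}[Description of all equilibria]
The characterizations in~\cite[Theorems~3 and~5]{chengmei} are not needed below, but they also follow quickly. By Lemma~\ref{lem:threshold} with $t=x_i$ and symmetry, a WM individual $i$ is at rest exactly when it gives weight at least $\frac12$ to each of $\{j:x_j\ge x_i\}$ and $\{j:x_j\le x_i\}$. It then gives weight at least $\frac12$ to every upper or lower level set containing it. A WA individual is at rest exactly when $x_i=\sum_ja_{ij}x_j$. Finally, all holders of the maximum opinion are at rest exactly when they form a cohesive set, by the proof of Lemma~\ref{lem:cohesive}(b) and by Lemma~\ref{lem:cohesive}(a) with $p=q$. The same is true of the minimum.
\end{remark}

\subsection{Convergence and stability}

\begin{theorem}[Global convergence]\label{thm:convergence}
For any row-stochastic $A$, any partition $(\Vwa,\Vwm)$, and any $\gamma\in(0,1)^n$, every solution of~\eqref{eq:system} converges to an equilibrium in $[\min_ix_i(0),\max_ix_i(0)]^n$. Every equilibrium is Lyapunov stable.
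\end{theorem}
\begin{proof}
By Lemma~\ref{lem:cohesive}(a) with $S=\V$, the solution stays in the stated box. Its set $\Omega$ of subsequential limits is therefore nonempty and compact. Each $y\in\Omega$ equals $F(z)$ for some $z\in\Omega$: if $x(k_m)\to y$, take a subsequential limit $z$ of $x(k_m-1)$ and use the continuity of $F$.

Write $s(y)=F(y)-y$ for the step taken at $y$. Among all numbers $s_j(y)$ with $j\in\V$ and $y\in\Omega$, let $d$ be one of largest absolute value, attained with $j=i$. Choose
\[
y\quad\text{minimizing}\quad d\,y_i\quad\text{over the compact set}\quad K=\{y\in\Omega:s_i(y)=d\},
\]
and write $y=F(z)$ with $z\in\Omega$. Then $y-z=s(z)$, so
\begin{equation}\label{eq:key}
d=F_i(y)-F_i(z)=\gamma_i\,s_i(z)+(1-\gamma_i)\bigl(f_i(y)-f_i(z)\bigr).
\end{equation}
By Lemma~\ref{lem:nonexpansive}, both $s_i(z)$ and $f_i(y)-f_i(z)$ have absolute value at most $\|s(z)\|\le|d|$. As $\gamma_i>0$, their convex combination can equal $d$ only if $s_i(z)=d$. Thus $z\in K$ and $d\,z_i=d\,y_i-d^2$. The choice of $y$ forces $d=0$, so every point of $\Omega$ is an equilibrium.

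By Lemma~\ref{lem:nonexpansive}, the distance from any solution to any equilibrium $x^\star$ is nonincreasing, which gives Lyapunov stability. For $x^\star\in\Omega$, the distance $\|x(k)-x^\star\|$ also tends to zero along a subsequence. Hence $x(k)\to x^\star$.
\end{proof}

\subsection{Consensus and dissensus}

\begin{theorem}[Consensus criterion]\label{thm:consensus}
For any row-stochastic $A$, any partition $(\Vwa,\Vwm)$, and any $\gamma\in(0,1)^n$, the following are equivalent:
\begin{enumerate}
\item[(i)] every solution of~\eqref{eq:system} tends to a consensus vector;
\item[(ii)] every equilibrium is a consensus vector;
\item[(iii)] no two cohesive sets are disjoint.
\end{enumerate}
When (iii) fails, all solutions starting in some nonempty bounded open set, which thus has positive Lebesgue measure, converge to dissensus equilibria.
\end{theorem}
\begin{proof}
Under (iii), Lemma~\ref{lem:cohesive}(b) shows that at any equilibrium some individual holds both the largest and the smallest opinion. This gives (ii), and (ii) gives (i) by Theorem~\ref{thm:convergence}.

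Now let $S_-$ and $S_+$ be disjoint cohesive sets. Take $x(0)$ in the open box whose sides are $(0,1)$ on $S_-$, $(2,3)$ on $S_+$, and $(0,3)$ elsewhere. By Lemma~\ref{lem:cohesive}(a), opinions stay in $[0,1]$ on $S_-$ and in $[2,3]$ on $S_+$. The limit provided by Theorem~\ref{thm:convergence} is therefore a dissensus equilibrium. This proves the last assertion and shows that (i) implies (iii).
\end{proof}

\begin{remark}[Converting WM individuals to WA]
As observed in~\cite{chengmei}, such a conversion only tightens the definition of cohesion. It therefore preserves (iii), and with it the guarantee of consensus.
\end{remark}

\subsection{Individuals without inertia}
The proof of the results of~\cite{chengmei} is now complete. It used $\gamma_i>0$ only once, to obtain $s_i(z)=d$ from~\eqref{eq:key}. Some such assumption is needed, since two individuals without inertia who copy each other can oscillate forever. The following weaker one suffices.

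\begin{proposition}[Inertia on every cycle]\label{prop:cycles}
Theorems~\ref{thm:convergence} and~\ref{thm:consensus} hold for $\gamma\in[0,1)^n$, provided that each directed cycle other than a self-loop contains an individual $j$ with $\gamma_j>0$.
\end{proposition}
\begin{proof}
Apart from self-loops, the individuals without inertia induce an acyclic graph. Listing them last, in a suitable order, we may assume that $a_{ij}=0$ whenever $\gamma_i=0$ and $j>i$.

In the proof of Theorem~\ref{thm:convergence}, assume $d\ge0$ by symmetry, and let $i$ be the smallest index for which $s_i$ takes the value $d$ on $\Omega$. Choose $y$ and $z$ as before. We need only show that $s_i(z)=d$ when $\gamma_i=0$. Put $r=\max_{j\le i}s_j(z)=\max_{j\le i}(y_j-z_j)$. Then
\[
d=f_i(y)-f_i(z)\le r\le d.
\]
The first inequality is clear for an average. For a median, take $t=\Med_i(y)$; the set $U_t(y)\cap\{1,\dots,i\}$ satisfies~\eqref{eq:threshold} and lies in $U_{t-r}(z)$, so $\Med_i(z)\ge t-r$. It follows that $s_j(z)=d$ for some $j\le i$, and $j=i$ by the choice of $i$. All other steps are unchanged.
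\end{proof}

\section{Conclusion}\label{sec:conclusion}
For inertia coefficients in $(0,1)$, the convergence theorem and consensus criterion of Cheng and Mei follow from a threshold rule and one extremal choice in the limit set. Inertia forces a largest step to repeat the step before it, and a compact set leaves no room for this unless the step is zero. The same reasoning applies to coefficients in $[0,1)$ when every directed cycle other than a self-loop contains an individual with inertia. The argument is qualitative: unlike the estimates of~\cite{bravo}, it gives no rate at which the steps decay.

\end{document}
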